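# Variable Selection in Additive Models Under Concurvity: A Sequential Garrote and the Minimax Cost of Error Control

Claude

*Autonomous unpublished manuscript*

This article determines how much prediction accuracy is lost when an additive fit must leave out each irrelevant covariate with probability at least $1-a$, with no minimal signal condition. We consider additive spline models with a fixed design, Gaussian errors of known variance, $d$ covariates, and at most $s$ smooth nonzero components. For $a\le\min\{1/(4d),1/(16s^2)\}$, the constrained minimax risk equals, up to universal constants, the unconstrained minimax risk plus the square of an explicit modulus of concurvity. This holds for every design in which the unpenalized terms are identifiable, which in practice means fewer B-splines than observations. The upper bound comes from a sequential version of the nonnegative garrote. It starts from any initial estimator, computed from part of the information in the data, and increases its risk by an additive term only. Testing the components separately can be worse by a power of the sample size. If the covariate distribution and a conditional second moment bound are known, similar upper bounds hold for any number of covariates and, under a Poincaré inequality, without additivity.

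KEY WORDS: Additive modeling; Concurvity; False selections; Minimax risk; Nonnegative garrote; P-splines; Sequential testing

## 1. INTRODUCTION

A selected regression model is usually read in two ways: the variables in it are taken to matter, and the variables outside it are taken to be unnecessary for prediction. Take the concrete slump data analyzed by Antoniadis, Gijbels, and Verhasselt (2012), whose method retains water and slag out of seven ingredients. The ingredients together fill a cubic meter, so that the effect of one can be partly reproduced by functions of the others. This is called concurvity (Buja, Hastie, and Tibshirani 1989), and it puts the two readings in conflict. A group of covariates may clearly affect the response although no single member can be shown to do so.

We study this conflict in the additive model

$$Y_i=f_0+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

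Antoniadis, Gijbels, and Verhasselt (2012) estimated the components by P-splines and then applied the nonnegative garrote. Their main theorem states that, for a fixed model, zero components are eventually removed and the fit converges at any rate slower than that of the initial estimator. In their simulations, which record both the estimation error and the number of irrelevant variables selected, the methods began to lose relevant components when the covariates were correlated. This raises the question of how much of the loss is unavoidable.

In this article, we answer the question design by design, for Gaussian errors of known variance and spline models whose unpenalized terms are identifiable. Let $\mathcal R$ be the minimax prediction risk over a class with at most $s$ smooth components. Let $\mathcal R_a$ be the minimax risk among procedures that select each irrelevant covariate with probability at most $a$. For $a\le\min\{1/(4d),1/(16s^2)\}$, we prove that

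$$\mathcal R_a\asymp\mathcal R+\omega^2\tag{2}$$

with universal constants. Here $\omega$ is the largest norm of a centered function in the class for which no covariate could be shown to be relevant, even by a test designed for that particular function. Thus concurvity does not multiply $\mathcal R$. Nor does a nonparametric detection rate appear in (2), although it does when the components are tested separately.

The garrote is due to Breiman (1995). Yuan (2007) and Cantoni, Flemming, and Ronchetti (2011) carried it over to additive models, and the idea of turning any consistent estimator into a consistent selector comes from Yuan (2007) and Yuan and Lin (2007). Other selection methods include those of Lin and Zhang (2006), Ravikumar et al. (2009), and Huang, Horowitz, and Wei (2010). The available selection guarantees for these methods use conditions on the design and on the size of the nonzero components. Raskutti, Wainwright, and Yu (2012) obtained minimax rates without a constraint on false selections.

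Error control has been studied more in linear models. See Wasserman and Roeder (2009) for sample splitting, and van de Geer, Bühlmann, and Zhou (2011) for joint bounds on prediction error and false positives in terms of restricted eigenvalues. Closest to our question are Song and Cheng (2018), who determined the trade-off between false positives and minimax estimation for normal means and for independent Gaussian covariates. Closest to our method are the sequential tests of one conditional independence hypothesis by Shaer, Maman, and Romano (2023) and Grünwald, Henzi, and Lardy (2024). The latter bound the growth of the evidence from below by the strength of the signal minus the error of a fitted model. Our contribution is to couple $d$ sequential tests so that the error of the initial estimator is paid only once, and to show that the remaining cost is necessary.

Section 2 introduces the sequential garrote, and Section 3 gives its risk bound and the minimax theorem. Two examples are worked out in Section 4. Section 5 treats covariates with a known distribution, where $d$ may exceed $n$, and Section 6 concludes. All proofs are in the supplementary materials at the end of the article.

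## 2. SEQUENTIAL GARROTE

### 2.1 Nonnegative Garrote With P-Splines

Until Section 5, we condition on the covariates, which lie in $[0,1]$, and identify a function with its vector of values at the design points. We write $\langle g,h\rangle=n^{-1}\sum_i g_ih_i$ and $\|g\|^2=\langle g,g\rangle$.

Let $B_1,\dots,B_{K+q}$ be the normalized B-splines of degree $q$ on equidistant knots with spacing $1/K$. Let $V_0$ be the constants, and let $V_j$ be the space of splines $g=\sum_l\alpha_lB_l(X_j)$ with sample mean zero. For $k\ge1$, the difference penalty of Eilers and Marx (1996) defines a quadratic form on $V_j$,

$$J_j(g)=K^{2k-1}\min_{\alpha}\sum_l(\Delta^k\alpha_l)^2,$$

where the minimum is over the coefficient vectors that represent $g$.

For $U\subset\{1,\dots,d\}$, put $V_U=V_0+\sum_{j\in U}V_j$, and let $\Pi_U$ be the orthogonal projection on $V_U$. The full model is denoted by $V$, and the model without covariate $j$ by $V_{-j}$. Let $P_j$ be the projection on the orthogonal complement of $V_{-j}$ in $V$. For $f\in V$, the vector $P_jf=P_jf_j$ is the part of $f$ that only covariate $j$ can explain.

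Given an initial estimator $\hat f^{\rm init}$, the functional nonnegative garrote minimizes

$$\frac n2\Big\|Y-\hat f_0^{\rm init}-\sum_jc_j\hat f_j^{\rm init}\Big\|^2+\theta\sum_jc_j$$

over $c_j\ge0$. For orthogonal spaces $V_j$ and a least squares initial estimator, the solution is

$$\hat c_j=\Big(1-\frac{\theta}{n\|\hat f_j^{\rm init}\|^2}\Big)_+.\tag{3}$$

### 2.2 Shrinkage Factors as Stopping Times

We work under the following assumption.

**Assumption 1.**

1. $Y=\mu+\varepsilon$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known.
2. For each $j$, $V_j\ne\{0\}$, and $\|P_jg\|^2+J_j(g)>0$ for all nonzero $g\in V_j$.

Assumption 1.2 says that no unpenalized term, such as a linear trend when $k=2$, is reproduced exactly by the other components. No quantitative bound is imposed. The setting is of interest when the total number of B-splines is below $n$, since otherwise $P_j$ is typically zero.

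Fix a level $a\in(0,1)$, a fraction $\gamma\in(0,1)$, a grid precision $\eta\in(0,1]$, and a finite set $\Lambda$ of positive smoothing parameters. The value $0$ is allowed in $\Lambda$ if each $P_j$ is one-to-one on $V_j$. For $\lambda\in\Lambda$, define

$$H_{j\lambda}(g)=\|P_jg\|^2+\lambda J_j(g),\qquad \nu_{j\lambda}=\max_{0\ne g\in V_j}\frac{\|g\|^2}{H_{j\lambda}(g)}.$$

The number $\nu_{j0}$ is the variance inflation factor of component $j$. Put

$$\mathcal K_{j\lambda}=\{\nu_{j\lambda}(1+\eta)^m:m=1,\dots,m_1\},\qquad m_1=2+\Big\lceil\frac{\log(d/\eta)}{\log(1+\eta)}\Big\rceil,$$

and $L=\log(m_1|\Lambda|/a)$. The *sequential garrote* (SG) is as follows.

1. Draw a standard Brownian bridge $W^0$ in $\mathbb R^n$, independent of $Y$, and set $Y(t)=tY+\sigma W^0(t)$ for $0\le t\le1$.
2. Compute any initial estimator $\hat f^{\rm init}\in V$ from $Y(\gamma)/\gamma$, and set $\hat S(\gamma)=\emptyset$.
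3. For $t\ge\gamma$, let $r(t)=\hat f^{\rm init}-\Pi_{\hat S(t)}\hat f^{\rm init}$, and put
$$u_{j\lambda}(t)=\arg\min_{g\in V_j}\{H_{j\lambda}(g)-2\langle r(t),g\rangle\},\qquad v_{j\lambda}(t)=P_ju_{j\lambda}(t).$$
4. Add $j$ to $\hat S(t)$ at the first time $\tau_j$ at which one of the statistics
$$\ell_{j\lambda\kappa}(t)=\frac n{\sigma^2}\Big\{\frac1\kappa\int_\gamma^t\langle v_{j\lambda},dY\rangle-\frac1{2\kappa^2}\int_\gamma^t\|v_{j\lambda}\|^2dt'\Big\},\qquad\lambda\in\Lambda,\ \kappa\in\mathcal K_{j\lambda},$$
reaches $L$. Then update Step 3 and continue, without resetting the statistics.
5. Return $\hat S=\hat S(1)$ and
$$\hat f^{\rm SG}=\frac1{1-\gamma}\int_\gamma^1\Pi_{\hat S(t)}\hat f^{\rm init}\,dt\ \in V_{\hat S}.$$

Step 1 gives $Y(t)=t\mu+\sigma W(t)$, with $W$ a standard Brownian motion. It is a continuous form of splitting data by added noise (Rasines and Young 2023), and $Y(\gamma)/\gamma$ has mean $\mu$ and error variance $\sigma^2/\gamma$. The vector $r(t)$ is the part of the initial fit that the selected covariates do not yet explain. It changes at most $d$ times, so all the integrals are finite sums.

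To see the link with (3), take orthogonal spaces $V_j$, an external initial estimator, $\gamma=0$, and the single pair $(\lambda,\kappa)=(0,1)$. Step 4 is then a one-sided sequential probability ratio test (Wald 1945) of $f_j=0$ against $f_j=\hat f_j^{\rm init}$, and

$$\hat f^{\rm SG}=\hat f_0^{\rm init}+\sum_j(1-\tau_j)_+\hat f_j^{\rm init}.$$

Along the fitted path $Y(t)=t\hat f^{\rm init}$, we have $\tau_j=2\sigma^2L/(n\|\hat f_j^{\rm init}\|^2)$, which is (3) with $\theta=2\sigma^2L$. Breiman's factor is therefore the fraction of the data that remains once the relevance of the component has been established.

## 3. OPTIMALITY OF THE SEQUENTIAL GARROTE

A *procedure* is a possibly randomized pair $(\hat S,\hat f)$ with $\hat f\in V_{\hat S}$. It has *level* $a$ if

$$P_\mu(j\in\hat S)\le a\qquad\text{for all } j \text{ and all }\mu\in V_{-j}.$$

This requirement involves no bound on the size or roughness of the other components. It implies that the expected number of irrelevant variables selected is at most $da$.

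The proof of (2) has three ingredients: a risk inequality for the SG (Theorem 1), a lower bound for all procedures of level $a$ (Theorem 2), and a duality argument showing that the two match (Theorem 3). We write $\bar\Phi$ for the standard normal tail function and $z_a=\bar\Phi^{-1}(a)$.

### 3.1 Risk of the Sequential Garrote

We call weights $\kappa_j>0$ and $\lambda_j\in\Lambda$, $j\in S$, *admissible* for $S$ if

$$\Big\|\sum_{j\in S}g_j\Big\|^2\le\sum_{j\in S}\kappa_jH_{j\lambda_j}(g_j)\qquad\text{for all }g_j\in V_j.\tag{4}$$

The procedure knows neither $S$ nor these weights.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\|\mu-f\|\le\xi$, where $f=f_0+\sum_{j\in S}f_j$ with $f_j\in V_j$. Then, for every initial estimator,*

1. *$P(j\in\hat S)\le\bar\Phi(z_a-\sqrt n\,\xi/\sigma)$ for all $j\notin S$, and in particular the SG has level $a$;*
2. *for all weights that are admissible for $S$,*

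$$\mathrm E\|\hat f^{\rm SG}-f\|^2\le \mathrm E\|\hat f^{\rm init}-f\|^2+(1+\eta)^3\sum_{j\in S}\kappa_j\Big\{\frac{2\sigma^2L}{(1-\gamma)n}+\lambda_jJ_j(f_j)+\frac{\xi^2}\eta\Big\}.\tag{5}$$

The initial risk enters (5) with constant one, for every design. Only the sum $\hat f^{\rm init}$ needs to be accurate. Its components, on which the original garrote relies, may be poorly estimated.

The mechanism is the following. Whenever the projected fit is worse than the initial fit, a weighted sum of the statistics of the relevant covariates drifts upward in proportion to the difference, apart from the roughness and approximation terms. No statistic can exceed $L$, so the accumulated difference is bounded.

Suppose that $0\in\Lambda$, and let $\Gamma(S)$ be the smallest value of $\sum_{j\in S}\kappa_j$ over admissible weights with all $\lambda_j=0$. For $\xi=0$, the added term in (5) is then

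$$(1+\eta)^3\,\Gamma(S)\,\frac{2\sigma^2L}{(1-\gamma)n}.$$

We have $\Gamma(S)=|S|$ for orthogonal components. In general, $|S|\le\Gamma(S)\le(\sum_{j\in S}\nu_{j0}^{1/2})^2$, the upper bound following from the Cauchy–Schwarz inequality.

Exact selection follows too. If $j\notin\hat S$, then $\|\hat f^{\rm SG}-f\|\ge\|P_jf\|$. For $\xi=0$, Markov's inequality thus gives

$$P(\hat S\ne S)\le da+\frac{\mathrm E\|\hat f^{\rm SG}-f\|^2}{\min_{j\in S}\|P_jf\|^2}.$$

### 3.2 A Lower Bound for All Procedures

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,d\}$ with sizes between $1$ and $s$, and let $0<R<\infty$. Consider the class

$$\mathcal F=\Big\{f_0+\sum_{j\in S}f_j:\ f_0\in V_0,\ S\in\mathcal S,\ f_j\in V_j,\ J_j(f_j)\le R^2\Big\}.$$

In the spirit of Donoho and Liu (1991), we define its *modulus of concurvity* by

$$\omega(\delta)=\max\Big\{\Big\|\sum_{j\in S}g_j\Big\|:\ S\in\mathcal S,\ g_j\in V_j,\ J_j(g_j)\le R^2,\ \|P_jg_j\|\le\delta\Big\}.\tag{6}$$

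The maximum is attained by Assumption 1.2. The modulus is nondecreasing, and rescaling shows that $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $a<b<1$. There is an $f\in\mathcal F$ at which every procedure of level $a$ satisfies*

$$\mathrm E_f\|\hat f-f\|^2\ge(1-sb-da)\;\omega^2\Big(\frac{\sigma(z_a-z_b)}{\sqrt n}\Big).$$

The same $f$ works for all procedures, including those built with this $f$ in mind. A better initial estimator therefore cannot remove this cost.

### 3.3 Minimax Cost of Error Control

Let $\mathcal R=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2$, and let $\mathcal R_a$ be the same infimum over procedures of level $a$. Put $\delta_a=\sigma\sqrt{2\log(1/a)/n}$. For the upper bound, we use $2m_0+1$ smoothing parameters, where $m_0=\lceil\log(1/\eta)/\log(1+\eta)\rceil$. This determines $L$, and we take

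$$\delta^2=\frac{2\sigma^2L}{(1-\gamma)n},\qquad\Lambda=\Big\{\frac{\delta^2}{R^2}(1+\eta)^m:m=-m_0,\dots,m_0\Big\}.\tag{7}$$

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *With the choice (7), for every initial estimator and every $f\in\mathcal F$,*
$$\mathrm E_f\|\hat f^{\rm SG}-f\|^2\le\mathrm E_f\|\hat f^{\rm init}-f\|^2+(1+\eta)^4\,\frac\pi2\,\omega^2(\delta).$$
2. *There are universal constants $c,C>0$ such that, if $a\le\min\{1/(4d),1/(16s^2)\}$,*
$$c\,\{\mathcal R+\omega^2(\delta_a)\}\le\mathcal R_a\le C\,\{\mathcal R+\omega^2(\delta_a)\}.$$
3. *If $da\to0$ and $\log s=o(\log(1/a))$, then*
$$\max\{\mathcal R^{1/2},\,(1-o(1))\,\omega(\delta_a)\}\le\mathcal R_a^{1/2}\le\mathcal R^{1/2}+(1+o(1))\sqrt{\pi/2}\;\omega(\delta_a),$$
*where the $o(1)$ terms depend only on $(a,d,s)$.*

Under the condition of part 2, error control preserves the minimax rate if and only if $\omega^2(\delta_a)=O(\mathcal R)$. Under the conditions of part 3, it preserves the exact asymptotic minimax constant whenever $\omega^2(\delta_a)=o(\mathcal R)$. When $\omega^2(\delta_a)$ dominates $\mathcal R$, part 3 determines $\mathcal R_a$ asymptotically within a factor $\pi/2$.

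## 4. EXAMPLES

### 4.1 Example 1: P-Splines as Initial Estimator

Let the initial estimator minimize

$$\Big\|Y(\gamma)/\gamma-g_0-\sum_jg_j\Big\|^2+h^{2k}\sum_jJ_j(g_j),\qquad h=n^{-1/(2k+1)},\tag{8}$$

over $g_0\in V_0$ and $g_j\in V_j$. This is the additive P-spline fit computed by backfitting. In the next result, the true components need not be splines.

**Corollary 1.** *Suppose that (1) and Assumption 1 hold, with $k\le q+1$ and each $P_j$ one-to-one on $V_j$. Let $f_j=0$ for $j\notin S$, and let $f_j\in C^k[0,1]$ with $|f_j^{(k)}|\le C_0$ for $j\in S$. Use (8), $\Lambda=\{0\}$, $\gamma=1/2$, $\eta=1$, and $a\le1/(4d)$. Then*

$$\mathrm E\|\hat f^{\rm SG}-\mu\|^2\le C\Big\{d\,n^{-2k/(2k+1)}+\Gamma(S)\Big(\frac{\log(1/a)}n+|S|^2K^{-2k}\Big)\Big\},$$

*and $P(j\in\hat S)\le\bar\Phi(z_a-C|S|\sqrt n\,K^{-k})$ for $j\notin S$. The constant $C$ depends only on $(q,k,\sigma,C_0)$.*

Antoniadis, Gijbels, and Verhasselt (2012) recommended $K\approx\sqrt n$. With this choice, fixed $d$, and $k\ge2$, the approximation terms are negligible. The univariate rate $n^{-2k/(2k+1)}$ is then retained for arbitrarily weak components, even if $\Gamma(S)$ grows like $n^{1/(2k+1)}/\log(1/a)$.

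### 4.2 Example 2: Equally Correlated Covariates

We now consider an exactly solvable counterpart of the equicorrelated simulation design of Lin and Zhang (2006). Let $K$ be prime, $2\le d\le K+1$, $q=0$, and $k\ge2$. Each covariate has $K$ levels, one in each knot interval. The design consists of the $K^2$ runs of an orthogonal array of strength two, together with $m$ copies of each of the $K$ runs in which all covariates have the same level. Thus $n=K^2+mK$. Let $\mathcal S$ consist of all sets of size $s$, and put $\rho=mK/n$.

For centered functions $g$ and $\tilde g$ of the level, and $j\ne l$, we have $\langle g(X_j),\tilde g(X_l)\rangle=\rho\langle g(X_j),\tilde g(X_j)\rangle$. Inverting the equicorrelation matrix gives

$$\|P_jg\|^2=\frac{\|g\|^2}\nu\quad(g\in V_j),\qquad\nu=\frac{1+(d-2)\rho}{(1-\rho)\{1+(d-1)\rho\}}.$$

Moreover, $\|\sum_{j\in S}g_j\|^2\le\{1+(s-1)\rho\}\sum_{j\in S}\|g_j\|^2$, with equality when all the $g_j$ are the same function. A linear function has zero penalty, so

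$$\Gamma(S)=\Gamma:=s\nu\{1+(s-1)\rho\},\qquad\omega^2(\delta)=\Gamma\delta^2.$$

Theorem 1 with $\Lambda=\{0\}$ therefore removes the factor $\pi/2$ from Theorem 3 for this design. Under the conditions of part 3, and if $\mathcal R=o(\Gamma\delta_a^2)$, we obtain the exact asymptotics

$$\mathcal R_a\sim\frac{2\sigma^2\Gamma\log(1/a)}n.$$

Call a procedure *componentwise* if the event $\{j\in\hat S\}$ depends on the data only through $P_jY$, that is, through the least squares estimate of $f_j$ in the full model. This covers partial chi-squared tests and any smoothing and thresholding of that estimate. The refit after selection may be arbitrary.

**Theorem 4.** *In this design, under Assumption 1.1, let $p<K$ be a positive even integer with $(\pi p)^{2k}\nu\sigma^2\sqrt{p\log(1/a)}\le nR^2$. Every componentwise procedure of level $a$ satisfies*

$$\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2\ge(1-sa^{1/4}-da)\,\frac{\sigma^2\Gamma\sqrt{p\log(1/a)}}n.$$

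For instance, fix $\sigma$ and $R$, and take $k=2$, $\rho=1/2$, $s=d\asymp n^{1/6}$, and $a=1/n$. With $p\asymp(n/\sqrt{\log n})^{2/9}$, every componentwise procedure has maximal risk at least of order $n^{-5/9}$. The estimator (8) has risk $O(n^{-19/30})$, by Lemma 3 below, and the SG adds only $O(n^{-2/3}\log n)$. Separate tests thus lose a power of $n$ already at correlation $1/2$.

## 5. APPLICATION TO DESIGNS WITH KNOWN DISTRIBUTION

In computer experiments, such as the waste isolation study analyzed by Antoniadis, Gijbels, and Verhasselt (2012), the input distribution is chosen by the investigator. When this distribution is known, as in Candès et al. (2018), independent observations can themselves serve as time steps. In this section, norms and projections refer to $L_2(P_X)$, and $f(x)=\mathrm E(Y\mid X=x)$.

**Assumption 2.**

1. The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are iid, $P_X$ is known, and $\mathrm E(Y^2\mid X)\le\bar\sigma^2$ for a known $\bar\sigma$.
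2. $f\in V_S$, and $\hat f^{\rm init}\in V$ is computed from an independent sample.
3. The spaces and a number $\kappa>0$ are as in one of the following cases.
   - *Additive case.* Each $V_j$ is a closed space of centered functions of $X_j$, $V_U$ is the closure of $V_0+\sum_{j\in U}V_j$, and all $\nu_{j0}$ are finite. Inequality (4) holds for $S$ with $\kappa_j=\kappa$ and $\lambda_j=0$.
   - *General case.* $V_U$ consists of all square-integrable functions of $(X_j)_{j\in U}$, and for all $U$ and $g$,
$$\|g-\Pi_Ug\|^2\le\kappa\sum_{j\notin U}\|P_jg\|^2.\tag{9}$$

Condition (9) is a Poincaré inequality for the Gibbs sampler of the covariates outside $U$. For independent covariates, it holds with $\kappa=1$ (Efron and Stein 1981).

Let $U_i$ be the set selected before observation $i$, with $U_1=\emptyset$. Put $v_{ij}=0$ for $j\in U_i$. For $j\notin U_i$, put $v_{ij}=P_ju_{j0}/\kappa$ in the additive case, where $u_{j0}$ is computed as in Step 3 from $r=\hat f^{\rm init}-\Pi_{U_i}\hat f^{\rm init}$. In the general case, put

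$$v_{ij}=P_j\Big(I+\frac\kappa\eta\sum_{l\notin U_i}P_l\Big)^{-1}\hat f^{\rm init}.$$

With $x_{ij}=v_{ij}(X_i)Y_i/(2\bar\sigma^2)$, covariate $j$ is selected as soon as the running sum over $i$ of

$$x_{ij}-\frac{x_{ij}^2}2-\frac{\|v_{ij}\|^2}{8\bar\sigma^2}\tag{10}$$

reaches $\log(1/a)$. We return $\hat S=U_{n+1}$ and $\hat f^{\rm SG}=n^{-1}\sum_{i=1}^n\Pi_{U_i}\hat f^{\rm init}$.

**Theorem 5.** *Under Assumption 2, for any $d$ and $n$, we have $P(j\in\hat S)\le a$ for all $j\notin S$. With $D=4\bar\sigma^2\kappa|S|\{\log(1/a)+1/2\}/n$,*

$$\mathrm E\|\hat f^{\rm SG}-f\|^2\le\begin{cases}\mathrm E\|\hat f^{\rm init}-f\|^2+D&\text{in the additive case,}\\[2pt](1+\eta)\{\mathrm E\|\hat f^{\rm init}-f\|^2+D/\eta\}&\text{in the general case.}\end{cases}$$

With $a=\alpha/d$, any regression method can thus be turned into one that uses no irrelevant covariate with probability at least $1-\alpha$. For fixed $\bar\sigma$, its rate of convergence is preserved unless that rate is faster than $\kappa|S|\log(d/\alpha)/n$.

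## 6. FURTHER DISCUSSION AND CONCLUSIONS

In Gaussian additive spline models, the cost of selecting and estimating at the same time splits into two parts. One is the cost of estimating the regression function. The other is the cost of attributing a known function to individual covariates, and it is measured by the modulus (6). The sequential garrote pays each part once.

The results have several limits. The minimax bounds use a nearly minimax initial estimator, which need not be easy to compute for sparse classes, although Theorem 1 applies to any computable choice. The fixed design procedure is randomized, is analyzed in continuous time, and needs $\sigma$. We have not studied its numerical performance. Theorem 5 is an upper bound only. The case $d>n$ with an unknown covariate distribution is not covered, and we do not know whether the factor $\pi/2$ can be removed for all designs.

## SUPPLEMENTARY MATERIALS

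Two facts are used repeatedly. First, by the Neyman–Pearson lemma, under Assumption 1.1 any possibly randomized event $A$ satisfies

$$P_f(A)\le a\quad\Longrightarrow\quad P_\mu(A)\le\bar\Phi(z_a-\sqrt n\,\|\mu-f\|/\sigma).\tag{11}$$

Second, if $r=\hat f^{\rm init}-\Pi_U\hat f^{\rm init}$, then $\langle r,\hat f^{\rm init}\rangle=\|r\|^2$, and hence

$$\|\Pi_U\hat f^{\rm init}-f\|^2=\|\hat f^{\rm init}-f\|^2+2\langle r,f\rangle-\|r\|^2.\tag{12}$$

Quadratic forms and their bilinear forms are denoted by the same symbol.

### A. Proof of Theorem 1

Fix admissible weights, and write $H_j=H_{j\lambda_j}$ and $\nu_j=\nu_{j\lambda_j}$. For a vector $r$, the minimizer $u_j$ in Step 3 is characterized by

$$H_j(u_j,g)=\langle r,g\rangle\qquad\text{for all }g\in V_j.\tag{13}$$

**Lemma 1.** *For all $r$, we have $\sum_{j\in S}H_j(u_j)/\kappa_j\le\|r\|^2$. Moreover, there are $\bar\kappa_j\in\mathcal K_{j\lambda_j}$ with $\bar\kappa_j\le(1+\eta)^3\kappa_j$ such that, for all $r$,*

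$$(1+\eta)\sum_{j\in S}H_j(u_j)/\bar\kappa_j\le\|r\|^2.\tag{14}$$

*Proof.* Let $T=\sum_{j\in S}H_j(u_j)/\kappa_j$. By (13) and (4),

$$T=\Big\langle r,\sum_{j\in S}u_j/\kappa_j\Big\rangle\le\|r\|\,T^{1/2},$$

which proves the first claim. The same argument for a single component gives $H_j(u_j)\le\nu_j\|r\|^2$. Define $\kappa_j'$ by

$$\frac1{\kappa_j'}=\frac1{1+\eta}\Big(\frac1{\kappa_j}+\frac\eta{d\nu_j}\Big).$$

Then $\sum_{j\in S}H_j(u_j)/\kappa_j'\le\|r\|^2$ and $\kappa_j'\le(1+\eta)\kappa_j$. Since (4) implies $\kappa_j\ge\nu_j$, we also have $\nu_j\le\kappa_j'\le(1+\eta)d\nu_j/\eta$. Round $\kappa_j'$ up to the nearest number of the form $\nu_j(1+\eta)^m$. Then $0\le m\le m_1-1$, and $\bar\kappa_j=\nu_j(1+\eta)^{m+1}$ has the stated properties. ∎

We condition on the initial estimator. The process $W(t)-W(\gamma)$ remains a Brownian motion, and the integrands in Step 4 are adapted and take finitely many values.

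*Part 1.* Suppose first that $\mu=f\in V_{-j}$. Since $v_{j\lambda}(t)$ is orthogonal to $V_{-j}$, we have $\langle v_{j\lambda}(t),\mu\rangle=0$, whatever has been selected so far. Each $\exp(\ell_{j\lambda\kappa})$ is thus a nonnegative martingale starting at one. By Ville's (1939) inequality, it reaches $e^L$ with probability at most $e^{-L}$. Summing over the $m_1|\Lambda|$ statistics gives $P_f(j\in\hat S)\le a$. For general $\mu$, apply (11).

*Part 2.* Fix $j\in S$, and write $v_j=P_ju_j$. After $\tau_j$, the vector $r(t)$ is orthogonal to $V_j$, so $u_j(t)=0$ by (13). The statistic $\ell_{j\lambda_j\bar\kappa_j}$ is therefore continuous, below $L$ before $\tau_j$, and constant afterward. Its value at time one is at most $L$. Taking expectations gives

$$\mathrm E\int_\gamma^1\Big\{2\langle v_j,\mu\rangle-\frac{\|v_j\|^2}{\bar\kappa_j}\Big\}dt\le\frac{2\sigma^2L\bar\kappa_j}n.\tag{15}$$

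Since $P_jf=P_jf_j$, equation (13) yields $\langle r,f_j\rangle=\langle v_j,f\rangle+\lambda_jJ_j(u_j,f_j)$. We also have

$$2\langle v_j,f-\mu\rangle\le\frac{\eta\|v_j\|^2}{\bar\kappa_j}+\frac{\bar\kappa_j\xi^2}\eta,\qquad2J_j(u_j,f_j)\le\frac{J_j(u_j)}{\bar\kappa_j}+\bar\kappa_jJ_j(f_j).$$

Consequently,

$$2\langle r,f_j\rangle\le\Big\{2\langle v_j,\mu\rangle-\frac{\|v_j\|^2}{\bar\kappa_j}\Big\}+\frac{(1+\eta)H_j(u_j)}{\bar\kappa_j}+\bar\kappa_j\Big\{\lambda_jJ_j(f_j)+\frac{\xi^2}\eta\Big\}.$$

Sum over $j\in S$, and use $\langle r,f_0\rangle=0$, (14), and (15). This gives

$$\frac1{1-\gamma}\,\mathrm E\int_\gamma^1\{2\langle r,f\rangle-\|r\|^2\}dt\le\sum_{j\in S}\bar\kappa_j\Big\{\frac{2\sigma^2L}{(1-\gamma)n}+\lambda_jJ_j(f_j)+\frac{\xi^2}\eta\Big\}.$$

By convexity, the loss of $\hat f^{\rm SG}$ is at most the time average of the losses of $\Pi_{\hat S(t)}\hat f^{\rm init}$. Now apply (12) and $\bar\kappa_j\le(1+\eta)^3\kappa_j$, and average over the initial estimator. ∎

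### B. Proof of Theorem 2

Let $f=\sum_{j\in S}g_j$ attain the maximum in (6) at $\delta=\sigma(z_a-z_b)/\sqrt n$. For $j\in S$, the vector $f-P_jf$ lies in $V_{-j}$ and is within distance $\delta$ of $f$. Hence $P_f(j\in\hat S)\le b$, by (11). For $j\notin S$, the probability is at most $a$. Thus $\hat S=\emptyset$ with probability at least $1-sb-da$. On this event $\hat f$ is constant, and since $f$ is centered, $\|\hat f-f\|\ge\|f\|=\omega(\delta)$. ∎

### C. Proof of Theorem 3

The next lemma is the dual form of the $\pi/2$ theorem of Nesterov (1998). We include the rounding argument for completeness.

**Lemma 2.** *For $S\in\mathcal S$ and $\delta>0$, there are $x_j,y_j\ge0$ with $\sum_{j\in S}(x_j+y_j)\le(\pi/2)\,\omega^2(\delta)$ such that*

$$\Big\|\sum_{j\in S}g_j\Big\|^2\le\sum_{j\in S}\Big\{x_j\frac{\|P_jg_j\|^2}{\delta^2}+y_j\frac{J_j(g_j)}{R^2}\Big\}\qquad\text{for all }g_j\in V_j.$$

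*Proof.* By Assumption 1.2, each $V_j$ has a basis that diagonalizes both $\|P_j\cdot\|^2$ and $J_j$. Let $z$ collect the coordinates of $(g_j)_{j\in S}$. Write

$$\Big\|\sum_{j\in S} g_j\Big\|^2=z'Gz,\qquad\|P_jg_j\|^2/\delta^2=z'A_{j1}z,\qquad J_j(g_j)/R^2=z'A_{j2}z.$$

Here $G\succeq0$, and the $A_{ji}$ are nonnegative diagonal matrices with a positive definite sum.

Maximize $\operatorname{tr}(GZ)$ over $Z\succeq0$ subject to $\operatorname{tr}(A_{ji}Z)\le1$ for all $j,i$. The feasible set is compact and contains a strictly feasible point. By semidefinite programming duality, the optimal value equals $\sum_j(x_j+y_j)$ for some $x_j,y_j\ge0$ with $G\preceq\sum_j(x_jA_{j1}+y_jA_{j2})$.

It remains to bound this value. Write an optimal $Z$ as $Q\Sigma Q$, with $Q=\operatorname{diag}(Z_{ii}^{1/2})$ and $\Sigma$ a correlation matrix. Let $z=Q\operatorname{sign}(\zeta)$, where $\zeta\sim N(0,\Sigma)$. Since $z_i^2=Z_{ii}$, the vector $z$ satisfies the constraints in (6). With the arcsine applied entrywise,

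$$\mathrm E\,zz'=\frac2\pi\,Q\arcsin[\Sigma]\,Q\succeq\frac2\pi Z,$$

because the power series of $\arcsin x-x$ has nonnegative coefficients and entrywise powers of $\Sigma$ are positive semidefinite. Hence $\omega^2(\delta)\ge\mathrm E\,z'Gz\ge(2/\pi)\operatorname{tr}(GZ)$. ∎

*Part 1.* Apply Lemma 2 to a set $S\in\mathcal S$ that represents $f$. Since $V_j\neq\{0\}$, we have $w_j=\max(x_j,y_j)>0$. Raise the smaller of $x_j$ and $y_j$ to the nearest number $w_j(1+\eta)^{-m}$ with $0\le m\le m_0$. As $(1+\eta)^{-m_0}\le\eta$, the increase is at most $\eta w_j$.

With the modified values, put $\kappa_j=x_j/\delta^2$ and $\lambda_j=y_j\delta^2/(x_jR^2)\in\Lambda$. These weights are admissible, and

$$\sum_{j\in S}\kappa_j\{\delta^2+\lambda_jJ_j(f_j)\}\le\sum_{j\in S}(x_j+y_j)\le(1+\eta)\frac\pi2\omega^2(\delta).$$

The claim follows from (5) with $\xi=0$.

*Parts 2 and 3.* The vector $Y(\gamma)/\sqrt\gamma$ has mean $\sqrt\gamma f\in\mathcal F$ and error variance $\sigma^2$. Apply a nearly minimax estimator to it, divide by $\sqrt\gamma$, and project on $V$. This gives initial estimators whose maximal risk exceeds $\mathcal R/\gamma$ by an arbitrarily small amount. Also,

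$$\omega^2(\delta)\le\frac{L}{(1-\gamma)\log(1/a)}\,\omega^2(\delta_a).$$

Using part 1 and minimizing over $\gamma$, we obtain

$$\mathcal R_a^{1/2}\le\mathcal R^{1/2}+(1+\eta)^2\Big\{\frac{\pi L}{2\log(1/a)}\Big\}^{1/2}\omega(\delta_a).\tag{16}$$

Clearly $\mathcal R_a\ge\mathcal R$.

For part 2, take $\eta=1$. Then $|\Lambda|=1$ and $m_1\le3d\le1/a$, so $L\le2\log(1/a)$, and (16) gives the upper bound. For the lower bound, take $b=\sqrt a$ in Theorem 2, so that $1-sb-da\ge1/2$. The ratio $(z_a-z_{\sqrt a})/\sqrt{2\log(1/a)}$ is continuous and positive on $(0,1/16]$ and tends to $1-2^{-1/2}$ at zero. It is thus bounded below by a universal $c_0\in(0,1)$, and $\mathcal R_a\ge c_0^2\,\omega^2(\delta_a)/2$.

For part 3, take $\eta=1/\log(1/a)$. Eventually $d\le1/a$, so $m_1|\Lambda|$ is bounded by a power of $\log(1/a)$, and $L\sim\log(1/a)$ in (16). In Theorem 2, take $b=1/\{s\log(1/a)\}$. Then $sb+da\to0$ and $z_a-z_b\sim\sqrt{2\log(1/a)}$. The scaling property of $\omega$ completes the proof. ∎

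### D. Proof of Corollary 1

Bounds of the following type are standard for penalized least squares. We give a proof that needs no condition on the design.

**Lemma 3.** *Under Assumption 1.1, let $f=f_0+\sum_jf_j$ with $f_j\in V_j$ and $\|\mu-f\|\le\xi$. The estimator (8) satisfies*

$$\mathrm E\|\hat f^{\rm init}-\mu\|^2\le\xi^2+h^{2k}\sum_jJ_j(f_j)+C_{q,k}\frac{\sigma^2d}{\gamma nh}.$$

*Proof.* The estimator is linear, with a symmetric hat matrix $0\preceq A\preceq I$. For noise-free data $\mu$, comparing the minimum of the criterion with its value at $f$ bounds the squared bias by the first two terms. The variance is at most $\sigma^2\operatorname{tr}(A)/(\gamma n)$, so it suffices to show that $\operatorname{tr}(A)\le C_{q,k}d/h$.

Divide the coefficient indices of each component into consecutive blocks of length $N=\lceil hK\rceil$, the last one possibly shorter. On each block, subtract from the coefficient sequence the polynomial of degree less than $k$ that matches its first $k$ entries. Each remainder is a linear combination of at most $N$ differences $\Delta^k\alpha_l$, with binomial coefficients bounded by $N^{k-1}$. The remainders vanish on blocks of length at most $k$, in particular if $hK<1$. Otherwise $N\le2hK$.

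Every candidate fit can therefore be written as $w+Z\beta$, where $\beta$ collects all the $k$th differences and $w$ lies in a fixed space $\mathcal W$ of dimension at most $dk(h^{-1}+q+1)$. The B-splines are nonnegative and sum to one, so $\operatorname{tr}(Z'Z)\le nd(2hK)^{2k-1}$.

Letting $w\in\mathcal W$ and $\beta$ vary independently can only lower the minimum of the criterion, which equals $\langle y,(I-A)y\rangle$ for data $y$. Thus $A$ is dominated by the hat matrix of this partial ridge regression, and

$$\operatorname{tr}(A)\le\dim\mathcal W+\frac{\operatorname{tr}(Z'Z)}{nh^{2k}K^{2k-1}}\le C_{q,k}\frac dh.\qquad∎$$

For the corollary, we use a spline quasi-interpolant (de Boor 2001, chap. XII). This is a linear operator that reproduces polynomials of degree at most $q$, and whose $l$th coefficient is bounded by $C_q$ times the supremum of the function on the support of $B_l$. On equidistant knots, the coefficients of a polynomial of degree less than $k$ are annihilated by $\Delta^k$.

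Subtracting local Taylor polynomials shows that the quasi-interpolant of $f_j$ has uniform error $O(K^{-k})$ and coefficient differences $\Delta^k\alpha_l=O(K^{-k})$. After centering, we obtain $f^*\in V_S$ with $\|\mu-f^*\|\le C|S|K^{-k}$ and $J_j(f_j^*)\le C$. Apply Lemma 3 and Theorem 1 to $f^*$, and use $L\le2\log(1/a)$, $\Gamma(S)\ge|S|$, and the triangle inequality. ∎

### E. Proof of Theorem 4

We use the mixture argument of Ingster (1993), with the same random function in all components. Let $e_1,\dots,e_p$ be the normalized discrete sines and cosines on the $K$ levels, with frequencies $1,\dots,p/2$. For independent uniform signs $\zeta_i$, put

$$g=\frac{\sigma\vartheta\sqrt\nu}{\sqrt n}\sum_{i=1}^p\zeta_ie_i,\qquad\vartheta^4=\frac{\log(1/a)}p,\qquad f=\sum_{j\in S}g(X_j),$$

where $|S|=s$. Then $\|g\|^2=\nu\sigma^2\sqrt{p\log(1/a)}/n$. Bounding the sum of squared differences by its cyclic version gives $J_j(g)\le(\pi p)^{2k}\|g\|^2\le R^2$. Hence $f\in\mathcal F$, and $\|f\|^2=\sigma^2\Gamma\sqrt{p\log(1/a)}/n$.

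For $j\in S$, the vectors $\sqrt\nu P_je_i(X_j)$ are orthonormal, and the standardized coordinates of $P_jY$ along them have means $\vartheta\zeta_i$. The likelihood ratio of the mixture distribution of $P_jY$ to its distribution under $\mu=0$ therefore has second moment

$$\cosh^p(\vartheta^2)\le e^{p\vartheta^4/2}=a^{-1/2}.$$

By the Cauchy–Schwarz inequality, $j$ is selected with mixture probability at most $a^{1/4}$. So $\hat S=\emptyset$ with mixture probability at least $1-sa^{1/4}-da$, and on this event the loss is at least $\|f\|^2$. ∎

### F. Proof of Theorem 5

Condition on the initial estimator, and let $\mathrm E_i$ denote expectation given the first $i-1$ observations. Then

$$\mathrm E_ix_{ij}=\frac{\langle v_{ij},f\rangle}{2\bar\sigma^2},\qquad\mathrm E_ix_{ij}^2\le\frac{\|v_{ij}\|^2}{4\bar\sigma^2}.$$

We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, in the manner of Catoni (2012). It holds because $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and has derivative $x(2+x+x^2)/(2+2x+x^2)$, which has the sign of $x$.

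For $j\notin S$, we have $\langle v_{ij},f\rangle=0$. The exponential of the running sum of (10) is then a supermartingale, and Ville's inequality gives $P(j\in\hat S)\le a$.

Each increment (10) is at most $1/2$, and the increments vanish after selection. The final sum is thus at most $\log(1/a)+1/2$. Taking expectations and summing over $j\in S$ gives

$$\frac\kappa n\sum_{i=1}^n\mathrm E\,T_i\le D,\qquad T_i=\sum_{j\in S}\{2\langle v_{ij},f\rangle-\|v_{ij}\|^2\}.\tag{17}$$

*Additive case.* Let $r=\hat f^{\rm init}-\Pi_{U_i}\hat f^{\rm init}$. Since $\nu_{j0}<\infty$, the form $H_{j0}$ is equivalent to the squared norm on $V_j$. So (13) and the first claim of Lemma 1 remain valid. They give

$$\sum_{j\in S}\langle v_{ij},f\rangle=\frac{\langle r,f\rangle}\kappa,\qquad\sum_{j\in S}\|v_{ij}\|^2\le\frac{\|r\|^2}\kappa.$$

By (12), the loss of $\Pi_{U_i}\hat f^{\rm init}$ is at most $\|\hat f^{\rm init}-f\|^2+\kappa T_i$. Convexity and (17) give the result.

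*General case.* Write $\Pi=\Pi_{U_i}$, $A=\sum_{j\notin U_i}P_j$, $c=\kappa/\eta$, $M=cA(I+cA)^{-1}$, and $e=\hat f^{\rm init}-f$. The self-adjoint operator $A$ vanishes on $V_{U_i}$. By (9), it is at least $1/\kappa$ on the orthogonal complement. Therefore

$$\frac{I-\Pi}{1+\eta}\preceq M\preceq I-\Pi.\tag{18}$$

The terms $2\langle v_{ij},f\rangle-\|v_{ij}\|^2$ with $j\notin S$ are nonpositive, so $T_i$ is at least the sum over all $j$. Hence

$$\begin{aligned}cT_i&\ge2\langle M\hat f^{\rm init},f\rangle-\langle\hat f^{\rm init},cA(I+cA)^{-2}\hat f^{\rm init}\rangle\\&\ge2\langle M\hat f^{\rm init},f\rangle-\langle\hat f^{\rm init},M\hat f^{\rm init}\rangle=\langle f,Mf\rangle-\langle e,Me\rangle.\end{aligned}$$

Using both inequalities in (18), we find

$$\begin{aligned}\|\Pi\hat f^{\rm init}-f\|^2&=\|\Pi e\|^2+\|(I-\Pi)f\|^2\\&\le(1+\eta)\{\|\Pi e\|^2+\langle e,Me\rangle+cT_i\}\le(1+\eta)\{\|e\|^2+cT_i\}.\end{aligned}$$

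Convexity and (17) complete the proof. ∎
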